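\documentclass[aps,prl,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\bz}{\mathbf z}
\newcommand{\bv}{\mathbf v}
\newcommand{\be}{\mathbf e}
\newcommand{\E}{\mathbb E}
\newcommand{\dd}{\mathrm d}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\wick}[1]{\,{:}#1{:}\,}
\newcommand{\Gb}{\overline G}

\begin{document}
\title{The Coulomb gas of generalized sample covariance matrices conditioned on a large deviation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the joint law of all the eigenvalues of a Gaussian generalized sample covariance matrix, with weights of arbitrary signs, conditioned on an exponentially unlikely value of its largest eigenvalue to the right of the bulk. We assume a regular spectrum: it may have several bands, but no typical outlier and no critical edge. The conditional law then approaches an explicit Coulomb gas in total variation, and so does the unconditioned law. Every eigenvalue carries two half-charges, one at its position and one at its image under a conformal welding. The second half-charge of the outlier is located by the second branch of the Marchenko-Pastur equation. Below the phase transition of the rate function, we also obtain the density of the largest eigenvalue with its exact prefactor. The proof covers real and complex matrices, and uses neither an exact joint density nor Dyson Brownian motion.
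\end{abstract}
\maketitle

Since Dyson \cite{Dyson}, the eigenvalues of a random matrix have been pictured as a gas of charges. This picture gives the probability of a rare fluctuation, and it also tells how the rest of the spectrum rearranges around it. It underlies the classical results on extreme eigenvalues \cite{DM}, and on spurious components in the principal components analysis (PCA) of uncorrelated data \cite{MV}.

Correlations remove the formula on which the picture rests. For a general covariance, the joint eigenvalue density contains a spherical integral of full rank \cite{James}. The Hessians of inference models \cite{MBB} and the estimators of variance components \cite{FJ} lead further, to weights of both signs. Maillard \cite{Maillard} nevertheless computed the right-tail rate function of the largest eigenvalue for all these matrices by a tilting method, and Husson and McKenna \cite{HM} proved his formula. It has the form of the work needed to pull one charge out of a gas. We show here that this gas exists, and that it describes the entire spectrum during the rare event.

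Let $\bz_1,\dots,\bz_m$ be independent standard Gaussian vectors in $\mathbb R^n$ ($\beta=1$) or $\mathbb C^n$ ($\beta=2$), and let $D=\mathrm{Diag}(d_\mu)$ be real and deterministic. We study
\begin{equation}
H=\frac1n\sum_{\mu=1}^m d_\mu\bz_\mu\bz_\mu^\dagger=\frac1nZ^\dagger DZ .
\end{equation}
The normalization $1/m$ of \cite{Maillard} amounts to rescaling the weights. We write $\langle b\rangle=n^{-1}\sum_\mu b_\mu$ and define
\begin{equation}
\Psi(\omega)=\omega+\Big\langle\frac{\omega d}{\omega-d}\Big\rangle,\qquad
\phi(\omega)=\Big\langle\frac{d^2}{|\omega-d|^2}\Big\rangle,\qquad
\Delta=\{\omega\in\mathbb C:\phi(\omega)>1\},
\end{equation}
where vanishing weights contribute zero. The function $\Psi$ maps $\Omega=\mathbb C\setminus\overline\Delta$ conformally onto $\mathbb C\setminus S$, with $S=\Psi(\partial\Delta)\subset\mathbb R$ \cite{Biane}. Let $\omega(z)$ be its inverse. Then $G=1/\omega$ solves the Marchenko-Pastur equation, and is the Stieltjes transform of the deterministic approximation $\sigma$ of the spectrum \cite{SB}. All these objects are built from the weights at finite $n$, and a subscript $\infty$ denotes their limits. We assume throughout:
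\begin{itemize}
\item[(H1)] $m/n\to\alpha\in(0,\infty)$, and the empirical law of the weights converges to a law $\rho$. The set $\Delta_\infty$ is defined with $\alpha\rho$ in place of $\langle\cdot\rangle$.
\item[(H2)] All the weights lie in a fixed compact subset of $\Delta_\infty$.
\item[(H3)] The components of $\Delta_\infty$ have disjoint closures, and $0\notin\partial\Delta_\infty$.
\end{itemize}
These are the usual regularity conditions \cite{KY}, written for signed weights. They exclude typical outliers, cusps and hard edges, and they allow subcritical spikes. At $\alpha=2$, for weights without outliers, they hold for instance when $\rho$ is $(\delta_1+\delta_{-1})/2$, the uniform law on $[-2,-1]$, or the Marchenko-Pastur law of ratio $1$.

{\bf The Coulomb gas -}
For large $n$, $\Delta$ is a union of Jordan domains $\Delta_1,\dots,\Delta_k$, ordered from left to right. Each gives a band $S_j=\Psi(\partial\Delta_j)$, and $N_j=n\sigma(S_j)$ is an integer. The rank of $H$ is $N=\sum_jN_j$. It equals $n$ if $0\in\Delta$. Otherwise $N=m<n$, and $\sigma$ has an atom at $0$.

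Let $\psi_j$ be the Riemann map from $\Delta_j$ to the unit disk that has a zero and a positive derivative at the midpoint of $\Delta_j\cap\mathbb R$. The \emph{welding coordinate}
\begin{equation}
h(\lambda)=2\,\mathrm{Re}\,\psi_j\big(\omega(\lambda+i0)\big),\qquad\lambda\in S_j,
\end{equation}
increases from $-2$ to $2$ along each band. We set
\begin{equation}
\mathsf k(\lambda,\lambda')=\ln|\lambda-\lambda'|+\mathbf 1_{\rm same\ band}\ln|h(\lambda)-h(\lambda')|,\qquad
V_\nu(\lambda)=\int_S\mathsf k(\lambda,\lambda')\,\nu(\dd\lambda')\quad(\lambda\in S),
\end{equation}
and $\mathsf w=\sqrt{h'}\,\big(\sigma/\sqrt{4-h^2}\big)^{1-\beta/2}$, with $\sigma$ standing for the density. The functions $h$, $V_\sigma$ and $\mathsf w$ continue analytically to fixed closed intervals $I_j$ that contain the limiting bands in their interiors (Appendix~\ref{app:reg}). For any number of points in $I=\bigcup_jI_j$, define
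\begin{equation}\label{gas}
\mathcal G(\lambda)=\exp\Big\{\frac\beta2\sum_{i<l}\mathsf k(\lambda_i,\lambda_l)-\frac{\beta n}2\sum_iV_\sigma(\lambda_i)\Big\}\prod_i\mathsf w(\lambda_i).
\end{equation}
For $e\in\{0,1\}$, let $\mathcal D_e$ be the set of ordered configurations with $N_j$ points in $I_j$ for $j<k$, and $N_k-e$ points in $I_k$.

\begin{theorem}\label{thm1}
Assume {\rm(H1)--(H3)}, and take the intervals $I_j$ close enough to the limiting bands. The total variation distance between the law of the nonzero eigenvalues of $H$ and the probability measure on $\mathcal D_0$ with density proportional to $\mathcal G$ tends to $0$.
\end{theorem}

{\bf Large deviations -}
Theorem~\ref{thm1} says nothing about events of probability $e^{-cn}$. Our main result is that the same gas still applies when an eigenvalue is pulled out of the bulk.

Let $s_{\max}$ be the right end of the support of $\sigma$, and $d_{\max}=\max_\mu d_\mu$. Fix $x>\lim s_{\max}$, and assume that $x<0$ or that $\liminf d_{\max}>0$. Such a condition is needed because a negative matrix has no positive eigenvalue. On $(\max(0,d_{\max}),\infty)$ the function $\Psi$ is convex, and it takes the value $x$ at two points $\omega_2<\omega_1=\omega(x)$. The smaller one lies in $\Delta_k$ and stays away from $0$. It defines the second branch and the rate function of \cite{Maillard}:
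\begin{equation}
\Gb(x)=\frac1{\omega_2},\qquad \mathcal I_n(x)=\frac\beta2\int_{s_{\max}}^x[\Gb(u)-G(u)]\,\dd u .
\end{equation}

\begin{theorem}\label{thm2}
Assume {\rm(H1)--(H3)}, let $x$ be as above, and take the $I_j$ close enough to the limiting bands. Put $a=\psi_k(1/\Gb(x))\in(-1,1)$.

{\rm(i)} Given $\lambda_{\max}(H)=x$, the law of the other $N-1$ nonzero eigenvalues is at total variation distance $o(1)$ from the probability measure on $\mathcal D_1$ with density proportional to
\begin{equation}\label{gasx}
\mathcal G(\lambda)\ \prod_i(x-\lambda_i)^{\beta/2}\prod_{\lambda_i\in I_k}\big(1-a\,h(\lambda_i)+a^2\big)^{\beta/2}.
\end{equation}

{\rm(ii)} If moreover $\liminf(\omega_2-d_{\max})>0$, the density of $\lambda_{\max}(H)$ at $x$ satisfies
\begin{equation}\label{sharp}
P_n(x)=(1+o(1))\,\frac{\Gamma(\beta/2)}{2\pi}\Big(\frac{\beta nG}{2\Gb}\Big)^{1-\frac\beta2}\frac{|G'|^{\frac{\beta-1}2}\,(\Gb')^{\frac12}}{(\Gb-G)^{\beta-1}}\;e^{-n\mathcal I_n(x)},
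\end{equation}
all functions being evaluated at $x$.
\end{theorem}
The conditional law and the density at the point $x$ are the versions given by eq.~\eqref{KR} below.

{\bf Discussion -}
The last product in eq.~\eqref{gasx} is proportional to $\prod|a+a^{-1}-h(\lambda_i)|^{\beta/2}$, and near the edge $a+a^{-1}$ is the analytic continuation of $h$. Thus eq.~\eqref{gasx} is eq.~\eqref{gas} with one particle held at $x$, and the second branch gives the position of half of its charge.

The proof also shows that both laws are mutually contiguous with independent Gaussian orthogonal or unitary ensembles, one per band, transported by an analytic map. Every high-probability property of the transported ensembles therefore holds for the bulk of $H$, even during the large deviation.

{\it Consistency with previous results -}
For $D=1$ and $\alpha=m/n$, the set $\Delta$ is the disk $|\omega-1|<\sqrt\alpha$. One finds $h=(\lambda-1-\alpha)/\sqrt\alpha$, $V_\sigma'=1-|1-\alpha|/\lambda$ and $\mathsf w\propto\lambda^{\beta/2-1}$. The two half-charges merge, and eqs.~\eqref{gas} and \eqref{gasx} are exactly the Wishart density and its conditional version. The prefactor was known in this case \cite{Forrester}. For $\beta=2$, eq.~\eqref{sharp} gives the expected value $\sqrt\alpha/[2\pi(x-\lambda_+)(x-\lambda_-)]$, with $\lambda_\pm=(1\pm\sqrt\alpha)^2$.

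{\it The phase transition -}
Suppose that $d_{\max}$ tends to the right edge of $\rho$, that this edge is positive, and that $\Psi_\infty$ has a finite limit $x_c$ there. The limiting rate function is then singular at $x_c$ \cite{Maillard}. Part (ii) covers $x<x_c$, and part (i) holds on both sides. At $x_c$ the point $\omega_2$ reaches the weights and stops. Beyond it, the outlier continues to move away while its second half-charge stays frozen.

{\it Earlier approximations of the joint law -}
For positive weights, approximations with relative error $o(1)$ were obtained in fixed dimension \cite{Anderson}, where the exponent $\beta/2$ already appears, and for a rank-one perturbation of the identity \cite{OMH}. Full-rank spherical integrals are known at the order $n^2$ of their logarithm \cite{GZ,MM}, and to higher precision at small coupling \cite{GN,FG}. An interaction of the form $\mathsf k$, with $h=e^\lambda$, is exact for the complex model with equispaced external source \cite{CW}. Conformal welding also governs the Coulomb gas on a closed curve \cite{curve}. None of these works gives the joint law for real indefinite matrices, or its conditional version.

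{\bf Derivation of the results -}
We write $\kappa=2/\beta-1$. The constants $c,C$ do not depend on $n$. Let $\mathcal C$ be a union of small contours around the $I_j$, and set
\begin{equation}
\xi=\sum_i\delta_{\lambda_i}-n\sigma|_S,\qquad
\|\xi\|^2=\oint_{\mathcal C}\big|\xi\big((z-\cdot)^{-1}\big)\big|^2|\dd z|,\qquad
G_0(\lambda)=\mathrm{p.v.}\!\int_S\frac{\sigma(\dd u)}{\lambda-u},
\end{equation}
where $G_0$ is continued analytically from $S$. We denote by $\mathbf 1_I$ the indicator that all nonzero eigenvalues lie in $I$.

{\it Informal introduction to the method -}
The logarithmic gradient of the joint density is the conditional expectation, given $H$, of a function of $Z$. We expand this function in Wick products of the matrices $Z^\dagger BZ$. Given $H$, these products obey a commutative calculus with errors of order $1/n$. This bounds the Fisher information relative to the Gaussian ensembles, and such a bound forces the relative density to depend essentially on finitely many traces. The central limit theorem then identifies it. Finally, pinning an eigenvalue leaves a matrix of the same family, with new weights.

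The link between Wick products and resolvents comes from free probability \cite{Haagerup,KMS}, and the leading order of our conditional expectations is the formula of Ledoit and P\'ech\'e \cite{LP}. Transported Gaussian ensembles serve as reference measures in \cite{Shch,BFG}.

{\it Wick words -}
Let $\wick F$ be the Wick ordering of a polynomial $F$ in the entries of $Z$ and $\bar Z$. Let $\partial_{\mu a},\bar\partial_{\mu a}$ be the derivatives in $z_{\mu a},\bar z_{\mu a}$, bars being omitted in the real case. We use the rule $z_{\mu a}\wick F=\wick{(z_{\mu a}+\bar\partial_{\mu a})F}$ and its conjugate.

Give polynomial arrays the norm $\|F\|^2=\sum_{\rm entries}\E|\wick F|^2$. Multiplication by a variable is then adjoint to differentiation in it. For $b\in\mathbb C^m$, put $B=\mathrm{Diag}(b)$ and $|b|_2^2=\langle|b|^2\rangle$. Commuting multiplication and differentiation, and applying Cauchy-Schwarz, we get for $F$ of degree at most $p$
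\begin{equation}\label{fock}
\|BZF\|^2\le(n|b|_2^2+p|b|_\infty^2)\|F\|^2,\qquad
\|Z^\dagger F\|^2\le(n+p)\|F\|^2,\qquad
\|\Tr Z^\dagger F\|^2\le(1+p)\|F\|^2 .
\end{equation}

Call $Y_b=Z^\dagger BZ/n$ a \emph{letter}, and give it the weight $(1+\varepsilon)|b|_2+\varepsilon|b|_\infty$, for a small fixed $\varepsilon>0$. The weight $|P|$ of a word is the product of the weights of its letters. Let $\mathcal A$ be the Banach algebra of formal series of words, multilinear in the letters, with the associated $\ell^1$ projective norm. When we Wick order an element of $\mathcal A$, we drop the words longer than $\sqrt n$.

By eq.~\eqref{fock} there is $r<1$ with the following property, as long as the total degree $p$ is $O(\sqrt n)$. Multiplication by a word $P$ of length $\ell$ has norm at most $r^\ell|P|$. If $\ell\ge1$, multiplication by the unnormalized trace $\Tr P$ has norm at most $C\sqrt p\,r^\ell|P|$.

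For a random matrix $\mathcal E$ with $n$ columns, $\mathcal E=O(1/n)$ will mean $n^{-1}\E\Tr\mathcal E^\dagger\mathcal E\le Cn^{-2}$. Finally, let
\begin{equation}
\Lambda_c(t)=\langle cd\rangle+Y_{c(d-t)}.
\end{equation}

\begin{lemma}\label{rules}
Uniformly for bounded vectors $b,c$ and bounded $P,Q\in\mathcal A$,
\begin{align}
n^{-1}Z^\dagger\wick{BZP}&=\wick{(\langle b\rangle+Y_b)P}+O(1/n),\label{r1}\\
n^{-1/2}Z\wick{Y_bP}&=n^{-1/2}\wick{ZY_bP+BZP}+O(1/n),\label{r2}\\
\E\big[\wick{P\,(Y_b\Lambda_c(t)-\Lambda_b(t)Y_c)\,Q}\big|\,H\big]&=O(1/n).\label{r3}
\end{align}
The gradient of the error in eq.~\eqref{r1} obeys the same bound as the error.
\end{lemma}

\begin{proof}
We may take $P,Q$ to be words of total length $\ell$. The terms affected by the truncation are $O(r^{\sqrt n})$.

For the first two identities, use the Wick rule and $\partial_{\mu a}Y_b=b_\mu(\be_a\bz_\mu^\dagger+\kappa\bz_\mu\be_a^\dagger)/n$. Differentiating the middle letter of a word $P_1Y_{b'}P_2$ produces
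\[
\tfrac1n\big[\Tr(P_1Y_{bb'})+\kappa P_1^\intercal Y_{bb'}\big]P_2\quad\text{in eq.~\eqref{r1}},\qquad
\tfrac1n\,\tfrac{B'Z}{\sqrt n}\big[\Tr P_1+\kappa P_1^\intercal\big]P_2\quad\text{in eq.~\eqref{r2}}.
\]
The term $\langle b\rangle P$ in eq.~\eqref{r1} comes from differentiating the explicit $Z$. The term $BZP$ in eq.~\eqref{r2} comes from the trace of the empty word.

For the third identity, the vector field $d_\nu\bz_\nu\cdot\partial_\mu-d_\mu\bar\bz_\mu\cdot\bar\partial_\nu$ annihilates $H$. Integrating by parts shows that $\E[\wick{L_{\mu\nu}F}|H]=0$ for every polynomial $F$, where
\[
L_{\mu\nu}=(d_\nu-d_\mu)\,\bz_\mu^\dagger\bz_\nu+d_\nu\,\bar\bz_\mu\cdot\bar\partial_\nu-d_\mu\,\bz_\nu\cdot\partial_\mu .
\]
Take $F=P\bz_\mu\bz_\nu^\dagger Q$, multiply by $b_\mu c_\nu/n^2$, and sum over $\mu,\nu$. The first term of $L_{\mu\nu}$ and the derivatives of $\bz_\mu\bz_\nu^\dagger$ give
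\[
P\big(Y_bY_{cd}-Y_{bd}Y_c+\langle cd\rangle Y_b-\langle bd\rangle Y_c\big)Q,
\]
which is the expression in eq.~\eqref{r3}. In the real case there are two more terms with $\mu=\nu$, and they cancel. On a letter of $P=P_1Y_{b'}P_2$, the second term of $L_{\mu\nu}$ gives
\[
\tfrac1n\big[\Tr(P_2Y_b)\,P_1Y_{cdb'}Q+\kappa P_1Y_bP_2^\intercal Y_{cdb'}Q\big].
\]
The third term, and the letters of $Q$, give expressions of the same form.

Every remainder is thus a sum of $O(\ell+1)$ terms with a factor $1/n$ and at most one trace, that of a nonempty word. Its normalized norm is at most $C(\ell+1)^{3/2}r^\ell|P||Q|/n$. A gradient costs a further factor $C\sqrt{\ell+1}$.
\end{proof}

{\it The resolvent -}
Let $b(t)=d/(t-d)$, and let $z$ range over a compact subset of $\mathbb C\setminus S_\infty$. Then $b=b(\omega(z))$ satisfies $|b|_2^2=\phi(\omega(z))\le1-c$. Hence $\mathcal S_z=(1-Y_b)^{-1}$ is bounded in $\mathcal A$ if $\varepsilon$ is small.

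Eq.~\eqref{r2} gives $Z\wick{\mathcal S_z}\simeq\wick{(1+B)Z\mathcal S_z}$. By eq.~\eqref{fock} and its adjoint, multiplication by $Z^\dagger/\sqrt n$ is bounded on Wick polynomials of degree $O(\sqrt n)$. Since $d(1+b)=\omega b$ and $z=\omega(1+\langle b\rangle)$, eq.~\eqref{r1} yields
\begin{equation}\label{res}
(z-H)\wick{\mathcal S_z}=\omega(z)+\mathcal E(z),\qquad\mathcal E(z)=O(1/n).
\end{equation}

The error is holomorphic, so Cauchy's formula gives $\E\sup_z\Tr\mathcal E^\dagger\mathcal E\le C/n$ on smaller compact sets. An eigenvalue at $z$ would force $\|\mathcal E(z)\|_{\rm op}\ge|\omega(z)|$. Now $\omega$ vanishes only at $z=0$, and only if $0\in\Omega$. In that case $D$ and $ZZ^\dagger/n$ have bounded inverses with high probability, so no nonzero eigenvalue is near $0$. Since $\|H\|_{\rm op}\le C$ with high probability, \emph{all nonzero eigenvalues lie in any given neighborhood of $S_\infty$ with probability tending to one}.

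Multiplying eq.~\eqref{res} by $(z-H)^{-1}$ and using the bound on traces of words, we also obtain
\begin{equation}\label{tight}
\mathbf 1_I\big[(z-H)^{-1}-G(z)\wick{\mathcal S_z}\big]=O(1/n)\quad(z\in\mathcal C),\qquad\E\big[\mathbf 1_I\|\xi\|^2\big]\le C.
\end{equation}

{\it Conditioning on the matrix -}
For $X,X'\in\mathcal A$, write $X\equiv X'$ if $\E[\wick{P(X-X')Q}|H]=O(1/n)$ uniformly over $P,Q$ in the unit ball of $\mathcal A$. This relation is preserved by bounded factors on either side, and by integrals of uniform estimates.

In this paragraph we add a small circle around $0$ to $\mathcal C$ if $0\in\Omega$. Let $\gamma\subset\Delta_\infty$ consist of one curve close to each component of $\partial\Delta_\infty$. We choose it to enclose the weights, and also $0$ if $0\in\Delta$. We also require that, for $z\in\mathcal C$, the only solution of $\Psi(t)=z$ on or outside $\gamma$ be $\omega(z)$.

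For $t$ on or inside $\gamma$, put $c_t=d/(|d-t|^2+\varepsilon_0)$. By monotone convergence and compactness, $\langle c_td\rangle\ge1+c$ for a small $\varepsilon_0$ and large $n$. Moreover $|c_t(d-t)|_2^2\le\langle c_td\rangle$. For small $\varepsilon$, a Neumann series therefore inverts $\Lambda_{c_t}(t)$ in $\mathcal A$, with a uniform bound. Define $U_t=\Lambda_{c_t}(t)^{-1}Y_{c_t}$. By eq.~\eqref{r3}, $U_t\equiv Y_{c_t}\Lambda_{c_t}(t)^{-1}$, and for every bounded $c$
\begin{equation}\label{U}
U_t\,\Lambda_c(t)\equiv Y_c\equiv\Lambda_c(t)\,U_t .
\end{equation}
With $\dot c=\partial c_t/\partial\bar t$, it follows that $\partial U_t/\partial\bar t=\Lambda_{c_t}(t)^{-1}(Y_{\dot c}-\Lambda_{\dot c}(t)U_t)\equiv0$. Stokes' formula gives $\oint_\gamma U_t\,\dd t\equiv0$.

For $g$ bounded and holomorphic on and outside $\gamma$, set
\[
g[U]=g(\infty)+\frac1{2\pi i}\oint_\gamma g(t)\,U_t\,\dd t .
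\]
We have just shown that $1[U]\equiv1$. For a bounded vector $\varphi$ and $t\in\gamma$, eq.~\eqref{U} with $c=\varphi/(d-t)$ reads $U_tY_\varphi\equiv\langle\varphi b(t)\rangle U_t+Y_{\varphi/(d-t)}$. Integrate against $g$, and use $\frac1{2\pi i}\oint_\gamma g(t)(d_\mu-t)^{-1}\dd t=-g(\infty)$. This proves the product rule
\begin{equation}\label{prod}
g[U]\,Y_\varphi\equiv\big(g\,\langle\varphi b\rangle\big)[U].
\end{equation}
We combine it with the identities $1-\langle b(\omega)b(t)\rangle=\frac{\Psi(\omega)-\Psi(t)}{\omega-t}$ and $\langle cd\rangle+\langle cd\,b(t)\rangle=t\langle c\,b(t)\rangle$. The result is
\begin{equation}\label{three}
\mathcal S_z\equiv g_z[U],\quad g_z(t)=\frac{\omega(z)-t}{z-\Psi(t)};\qquad
Y_1\equiv\langle b\rangle[U];\qquad
Y_{c_0}\Lambda_{c_0}(0)^{-1}\equiv(1/t)[U]\quad\text{if }0\in\Delta .
\end{equation}

Let $g=1/t$ if $0\in\Delta$, and $g=\langle b\rangle$ otherwise. Then $g(\omega(z))G(z)$ equals $G^2$ or $zG^2-G$. It is the Stieltjes transform of $f\sigma$, where on $S$
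\[
f(\lambda)=2G_0(\lambda)\quad(0\in\Delta),\qquad f(\lambda)=2\lambda G_0(\lambda)+1-2m/n\quad(0\in\Omega),
\]
and $f$ is constant near the atom. For $t=\omega(z')$ we have $G(z)g_z(t)=t\int\frac{\sigma(\dd u)}{(z-u)(z'-u)}$. Therefore
\[
g(t)=\frac1{2\pi i}\oint_{\mathcal C}f(z)G(z)g_z(t)\,\dd z
\]
for large $t$, and by continuation up to $\gamma$. With eqs.~\eqref{tight} and \eqref{three}, we reach the key estimate
\begin{equation}\label{key}
\mathbf 1_I\,\E\big[\wick{g[U]}\big|\,H\big]=\mathbf 1_I\,f(H)+O(1/n).
\end{equation}

{\it The gradient of the joint density -}
For an $m\times n$ matrix $\Xi(Z)$ with rows $\Xi_\mu$, let $\delta\Xi=n^{-1}\sum_\mu(\bz_\mu-\bar\partial_\mu)\Xi_\mu$. Suppose that $Z^\dagger D\,\Xi/n=H^s$, with $s\in\{0,1\}$. Let $F(H)$ have the eigenvectors of $H$, with eigenvalues $F_i(\lambda)$ on its range and $0$ on its kernel. The $F_i$ are smooth and compactly supported on distinct points of the interior of $I$. Gaussian integration by parts and first-order perturbation theory give
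\begin{equation}\label{ibp}
\E\sum_{i\le N}\lambda_i^s\Big[\frac2\beta\,\partial_iF_i+\sum_{l\le n,\ l\ne i}\frac{F_i-F_l}{\lambda_i-\lambda_l}\Big]=n\,\E\Tr[F\,\delta\Xi].
\end{equation}

If $0\in\Omega$, we take $\Xi=Z$ and $s=1$. Then $\delta\Xi=\wick{Y_1}$, and $0\notin I$.

If $0\in\Delta$, a band may contain $0$ and we need $s=0$. Let $\Xi_0=\wick{\mathrm{Diag}(c_0)Z\Lambda_{c_0}(0)^{-1}}$. By eq.~\eqref{r1}, $\mathcal E=1-Z^\dagger D\,\Xi_0/n$ and its gradient are $O(1/n)$. Put $J=Y_{d^2}^{-1}$ and $\Xi=\Xi_0+DZJ\mathcal E$, which satisfies the constraint exactly. The Leibniz rule gives
\begin{gather*}
\|\delta(DZJ\mathcal E)\|_{\rm HS}\le\|\delta(DZJ)\|_{\rm op}\|\mathcal E\|_{\rm HS}+n^{-1}\|DZJ\|_{\rm HS}\|\nabla\mathcal E\|_{\rm HS},\\
\delta(DZJ)=\big[H-\langle d\rangle+n^{-1}\Tr(JY_{d^3})+\kappa n^{-1}JY_{d^3}\big]J .
\end{gather*}
As $0\in\Delta_\infty$, at least $(1+c)n$ weights satisfy $|d_\mu|\ge c$. By the standard bounds for rectangular Gaussian matrices, $\|J\|_{\rm op}$ and $\|Z\|_{\rm op}/\sqrt n$ have bounded moments, and are bounded outside an event of probability $e^{-cn}$. That event is negligible by H\"older's inequality, because hypercontractivity costs only $e^{O(\sqrt n)}$ for $\mathcal E$. Thus $\delta\Xi=\wick{Y_{c_0}\Lambda_{c_0}(0)^{-1}}+O(1/n)$.

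In both cases we insert eqs.~\eqref{three} and \eqref{key} in eq.~\eqref{ibp}. The density $p$ of the nonzero eigenvalues then satisfies, in the sense of distributions on distinct points of the interior of $I$,
\begin{equation}\label{score}
\frac{\partial_ip}p=\sum_{l\le N,\ l\ne i}\frac\beta{\lambda_i-\lambda_l}-\beta nG_0(\lambda_i)+\epsilon_i,\qquad\E\Big[\mathbf 1_I\sum_i\epsilon_i^2\Big]\le Cn .
\end{equation}

{\it From Fisher information to total variation -}
The field $\xi$ converges in law, on functions holomorphic on and inside $\mathcal C$, to the Gaussian field $\xi_\infty$ of Bai and Silverstein (Appendix~\ref{app:gauss}). Theorem~\ref{thm1} is therefore the case $e=0$, $\eta=0$ of the following criterion.

\begin{proposition}\label{crit}
Let $p_n$ be laws of $N-e$ ordered points. Assume that:
\begin{itemize}
\item[\rm(a)] the points lie in any given neighborhood of $S_\infty$ with probability tending to one;
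\item[\rm(b)] eq.~\eqref{score} holds, and $\E[\mathbf 1_I\|\xi\|^2]\le C$;
\item[\rm(c)] $\xi$ converges in law to $\xi_\infty+\eta$, for a deterministic signed measure $\eta$ on $S_\infty$. This measure has mass $-e$ on the last band and $0$ on the others, its density is $O(\mathrm{dist}(\cdot,\partial S_\infty)^{-1/2})$, and $V_\eta$ extends holomorphically to $\mathcal C$ and its interior.
\end{itemize}
Then $p_n$ is at total variation distance $o(1)$ from the law $\mathcal Q_n$ on $\mathcal D_e$ with density proportional to $\mathcal G(\lambda)\prod_ie^{-\beta V_\eta(\lambda_i)/2}$. Here $V_\eta$ may be replaced by real analytic functions that converge to it uniformly inside $\mathcal C$.
\end{proposition}

\begin{proof}
Testing (c) on the indicator of $I_j$ shows that $p_n(\mathcal D_e)\to1$. On $I_j$, let $y$ be the increasing analytic map that sends the normalized restriction of $\sigma$ to the semicircle law on $[-2,2]$. Let $\mathbb G$ be the product of $k$ Gaussian ensembles, with densities proportional to $\prod|y_i-y_l|^\beta e^{-\beta N_j\sum y_i^2/4}$ and with the particle numbers of $\mathcal D_e$. Let $q$ be its density pulled back to $\mathcal D_e$ by $y$. The mass of $q$ tends to $1$.

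The kernel $A(\lambda,\lambda')=\mathbf 1_{\rm same\ band}\ln|y(\lambda)-y(\lambda')|-\ln|\lambda-\lambda'|$ is analytic. The semicircle equation gives $n\int_S\partial_1A(\cdot,u)\sigma(\dd u)=N_jyy'/2-nG_0$ on $S_j$, hence on $I_j$. So $q$ satisfies the first relation in eq.~\eqref{score}, with the error $\beta\,\xi(\partial_1A(\lambda_i,\cdot))+O(1)$.

Let $\vartheta$ be a smooth cutoff, supported inside $I$ and equal to $1$ near $S_\infty$. By (b), the function $f_n=\sqrt{p_n/q}\,\prod_i\vartheta(\lambda_i)$ satisfies
\begin{equation}
\frac1n\int|\nabla f_n|^2\,\dd\mathbb G\le C .
\end{equation}
Regard $f_n$ as a conjugation-invariant function of $k$ Gaussian matrices. Matrices with a multiple eigenvalue have codimension at least $2$, so $f_n$ belongs to the Gaussian Sobolev space. Its Hermite components of degree above $K$ therefore have total squared norm at most $C/K$.

The components of degree at most $K$ form an invariant polynomial. It is a polynomial of degree at most $K$ in the centered traces $\tau_{j,\ell}=\xi(\mathbf 1_{I_j}y^\ell)$, $1\le\ell\le K$. Under $\mathbb G$ these traces converge, with all moments, to a nondegenerate Gaussian vector \cite{Joh}. Hence the coefficients of the polynomial are bounded in $n$. Along a subsequence there is thus a fixed polynomial $\Pi_K$ such that
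\[
\limsup_n\|p_n-\Pi_K(\tau)^2\,\mathbb G\|_{\rm TV}\le CK^{-1/2}.
\]

Let $\mathbb G_\infty$ be the limit law of $\tau$ under $\mathbb G$. Appendices~\ref{app:gauss} and \ref{app:ui} prove two facts about a positive function $L$. First, the limit law of $\tau$ under $p_n$ is $L\,\mathbb G_\infty$. Second, under $\mathbb G$ the density $L_n=\dd\mathcal Q_n/\dd\mathbb G$ is uniformly integrable and converges to $L$, jointly with $\tau$.

Total variation is lower semicontinuous under weak limits, so the first fact gives $\int|L-\Pi_K^2|\,\dd\mathbb G_\infty\le CK^{-1/2}$. By the second, $\int|L_n-\Pi_K^2|\,\dd\mathbb G$ converges to this integral. Since $K$ and the initial subsequence are arbitrary, the claim follows. As $L>0$, the laws $p_n$ and $\mathbb G$ are also mutually contiguous.
\end{proof}

{\it Pinning the outlier -}
We turn to Theorem~\ref{thm2}. Passing to subsequences, we may assume that $\omega_2$ converges. We count the eigenvectors of $H$ in projective space by the Kac-Rice formula \cite{AW}. By rotation invariance it suffices to consider the first basis vector. Let $\bv$ be the first column of $Z$, and put $X=\bv^\dagger D\bv/n$ and $T=|D\bv|^2/n$.

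Given $\bv$, the off-diagonal part of the first column of $H$ is Gaussian with variance $T/n$. Conditioning it to vanish restricts the other columns of $Z$ to $(D\bv)^\perp$. The remaining block $H'$ is then a generalized sample covariance matrix of size $n-1$, still normalized by $1/n$. Its weights are the eigenvalues of the compression $D'$ of $D$ to $(D\bv)^\perp$. The Jacobian is $|\det(X-H')|^\beta$. The joint law of $\lambda_{\max}\in\dd x$ and of the remaining spectrum is therefore
\begin{equation}\label{KR}
\dd x\int\pi_x(\dd\bv)\;\E\big[\det(x-H')^\beta\,\mathbf 1_{H'<x}\,\mathbf 1_{\mathrm{spec}\,H'\in\,\cdot}\big],\qquad
\pi_x(\dd\bv)=\frac{\Gamma(\beta/2)}{\Gamma(\beta n/2)}\Big(\frac{\beta n}{2T}\Big)^{\frac{\beta(n-1)}2}\delta(X-x)\,\mathcal D\bv,
\end{equation}
where $\mathcal D\bv$ is the standard Gaussian law. Appendix~\ref{app:defl} shows that, in probability under the normalized $\pi_x$, and uniformly near $\overline\Omega_\infty$,
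\begin{equation}\label{ratio}
\frac{\det(\omega-D')}{\det(\omega-D)}\longrightarrow R(\omega)=\frac{\Psi_\infty(\omega)-x}{(\omega-\omega_1)(\omega-\omega_2)} .
\end{equation}
In words, the new weights are the remaining roots of the Marchenko-Pastur equation at $x$.

Fix a deterministic sequence of vectors $\bv$ along which eq.~\eqref{ratio} holds. The function $R$ has no zero on $\overline\Omega_\infty$. By Hurwitz's theorem $D'$ satisfies (H1)--(H3), with the same $\alpha$ and $\rho$. So everything proved above applies to $H'$.

Put $K(w)=\Psi(1/w)$, and let $\sigma'$ approximate the spectrum of $H'$. The Stieltjes transform $w$ of $(1-1/n)\sigma'$ solves
\[
z=\frac{1-1/n}w+\frac1n\sum_\mu\frac{d'_\mu}{1-d'_\mu w}=K(w)-\frac1n\,\partial_w\ln R(1/w)+o(1/n).
\]
For $z\in\mathcal C$, the equation $K(w)=z$ has two simple roots with $1/w$ near $\partial\Delta$, and each moves by $O(1/n)$. Their sum is $2G_0(z)$, up to the contribution of the atom. Hence $G_0$ changes by $O(1/n)$, and conditions (a) and (b) of Proposition~\ref{crit} hold for $H'$ with the centering of $H$. Condition (c) holds with $\eta=\lim[(n-1)\sigma'-n\sigma]$, which is given by
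\begin{equation}\label{eta}
\int\ln(z-u)\,\eta(\dd u)=\ln R(\omega(z)).
\end{equation}
The mass of $\eta$ on $S_j$ is the winding number of $R$ along $\partial\Delta_j$. It is $-1$ for $j=k$ and $0$ otherwise, because $\Psi-x$ is negative there. Appendix~\ref{app:gauss} gives, up to a constant on each band,
\begin{equation}\label{Veta}
V_\eta(\lambda)=\ln(x-\lambda)-\mathbf 1_{S_k}(\lambda)\ln\big(1-ah(\lambda)+a^2\big).
\end{equation}

It remains to multiply by the determinant. Let $f=\ln\max(x-\cdot\,,c)$ for a small $c$, so that $\det(x-H')\mathbf 1_{H'<x}\le e^{\Tr f(H')}$. The squared gradient of $\Tr f(H')$ in the Gaussian entries is at most $C\|Z\|_{\rm HS}^2/n^2$. The Maurey-Pisier inequality $\E e^{F-\E F}\le\E e^{\pi^2|\nabla F|^2/8}$ \cite{Pisier} thus bounds its centered exponential moments.

The weights of $D'$ interlace those of $D$, so $\E\Tr f(H')=\E\Tr f(H)+O(1)$. Tightness of $\xi$ and the bounded variance give $\E\Tr f(H)=n\int f\,\dd\sigma+O(1)$. Consequently
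\[
M_n=\det(x-H')^\beta\,\mathbf 1_{H'<x}\,e^{-\beta n\int\ln(x-u)\sigma(\dd u)}
\]
is bounded in $L^2$, uniformly in $\bv$. The vectors that violate eq.~\eqref{ratio} can therefore be discarded from eq.~\eqref{KR}. Along the others, $M_n$ converges in law to a fixed positive lognormal variable. By Appendix~\ref{app:ui}, it is also uniformly integrable under $\mathcal Q_n$.

We may thus multiply the conclusion of Proposition~\ref{crit} by $M_n$ and average over $\bv$. With eq.~\eqref{Veta}, this gives eq.~\eqref{gasx} and proves part (i). The total mass of eq.~\eqref{KR} is computed in Appendix~\ref{app:defl}, which proves part (ii).

{\bf Conclusion -}
Under (H1)--(H3), a single Coulomb gas describes a Gaussian generalized sample covariance matrix, both in its typical state and when its largest eigenvalue is held to the right of the bulk. Changing the signs of the weights gives the same statements for the smallest eigenvalue. We have not treated critical edges, typical outliers or non-Gaussian entries. Nor do we claim that eq.~\eqref{gas} describes the left tail, where the bulk itself is deformed and the welding should change with it.

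\newpage
\setcounter{secnumdepth}{2}
\appendix
\begin{center}\Large SUPPLEMENTARY MATERIAL\end{center}

\section{Regularity of the conformal maps}\label{app:reg}

Away from the weights, $\Psi$ and $\phi$ converge locally uniformly with all their derivatives. By lower semicontinuity, $\Delta$ eventually contains any compact subset of $\Delta_\infty$. The function $\phi$ is strictly convex on real intervals free of weights. So every component of $\Delta_\infty$ meets the support of $\rho$, and by (H2) there are finitely many components.

At the two real points of $\partial\Delta_j$ we have $\Psi'=1-\phi=0$. Convexity and (H3) give $\Psi''=-\phi'\ne0$ there. At the other points of $\partial\Delta_j$ we have $\mathrm{Re}\,\Psi'>1-\phi=0$.

Write $S_j=[s_0-2s_1,s_0+2s_1]$. The only zeros of $(\Psi-s_0)^2-4s_1^2$ on $\partial\Delta_j$ are two double zeros. The equation $\Psi=s_0+s_1(\zeta+1/\zeta)$ therefore defines a univalent function $\zeta$ on a fixed neighborhood of $\partial\Delta_j$. It maps this curve to the unit circle, and it converges as $n\to\infty$. By Carath\'eodory's theorem and Schwarz reflection, $\psi_j$ also extends to a fixed neighborhood and converges there.

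Consider $\psi_j$ and $G$ as functions of $\zeta$ on an annulus. The three functions
\[
\psi_j+\frac1{\psi_j},\qquad G(\zeta)+G(1/\zeta),\qquad\frac{G(\zeta)-G(1/\zeta)}{\zeta-1/\zeta}
\]
are invariant under $\zeta\to1/\zeta$. They are thus holomorphic functions of $\lambda$ near $S_j$. It follows that $h$ is analytic with $h'>0$, and that $\sigma$ is a positive analytic multiple of $\sqrt{4-h^2}$.

The principal-value Hilbert transform of such a density is analytic near its support, which covers $G_0$ and $V_\sigma$. The mass between an edge and $\lambda$, raised to the power $2/3$, is analytic with a simple zero at the edge, which covers $y$. All these functions converge uniformly on a fixed complex neighborhood of $S_\infty$, on whose components $h$ and $y$ are univalent. We take $I$ and $\mathcal C$ inside it.

Finally, $N_j=\frac n{2\pi i}\oint_{\partial\Delta_j}\Psi(\omega)\omega^{-2}\dd\omega$ is an integer by the residue theorem.

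\section{The Gaussian fields}\label{app:gauss}

In this appendix all deterministic objects are the limiting ones.

\subsection{The central limit theorem}

For positive weights, Bai and Silverstein \cite{BS} proved that polynomial statistics of $\xi$ converge to those of a Gaussian field $\xi_\infty$. With $\ell_z=\ln(z-\cdot)$, their mean $\mathfrak m$ and covariance read
\begin{equation}\label{clt}
\mathfrak m(\ell_z)=-\frac\kappa2\ln\omega'(z),\qquad
\mathrm{Cov}\big(\xi_\infty(\ell_z),\xi_\infty(\ell_{z'})\big)=\frac2\beta\ln\frac{\omega(z)-\omega(z')}{z-z'} .
\end{equation}
By Wick's formula, a joint cumulant of $p$ traces of powers of $H$ is $n^{2-p}$ times a polynomial in $1/n$ and the moments $\langle d^\ell\rangle$. The coefficients of eq.~\eqref{clt} at infinity are also polynomials in these moments. The moments of positive weights fill an open set, so the theorem extends to signed weights. Runge's theorem and eq.~\eqref{tight} extend it to functions holomorphic on and inside $\mathcal C$.

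Taking jumps across $S$, with $\omega(u)=\omega(u+i0)$, we obtain
\begin{equation}\label{green}
\mathrm{Var}\,\xi_\infty(f)=\frac1{\beta\pi^2}\iint_{S^2}f'(u)f'(u')\ln\bigg|\frac{\omega(u)-\overline{\omega(u')}}{\omega(u)-\omega(u')}\bigg|\,\dd u\,\dd u' .
\end{equation}
The measure $\mathfrak m$ has mass zero on each band. It consists of an atom $\kappa/4$ at each edge and of a density $O(\mathrm{dist}(\cdot,\partial S)^{-1/2})$.

\subsection{The limiting density}

Expanding the pair interaction around $n\sigma$ gives, exactly at finite $n$, $L_n\propto\mathbf 1_{\mathcal D_e}e^{F_n}$ with
\begin{gather}
F_n=\frac12\iint W\,\dd\xi\,\dd\xi+\xi(\mathsf b),\qquad W=\frac\beta2\,\mathsf k-\beta\,\mathbf 1_{\rm same\ band}\ln|y(\lambda)-y(\lambda')|,\label{Fn}\\
\mathsf b=\ln\mathsf w-\frac\beta2V_\eta-\frac\beta4\ln h'-\Big(1-\frac\beta2\Big)\ln y'.\nonumber
\end{gather}
The logarithmic singularities cancel, so $W$ is analytic.

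Let $\Sigma(\nu)=-\iint\ln|u-u'|\,\dd\nu\,\dd\nu$. If $\nu=-\mathsf n'$ with $\mathsf n$ compactly supported, then
\[
\Sigma(\nu)=\frac12\iint\Big(\frac{\mathsf n(u)-\mathsf n(u')}{u-u'}\Big)^2\dd u\,\dd u'.
\]
This is $\pi$ times the Dirichlet energy of the harmonic extension of $\mathsf n$ to a half-plane. A bi-Lipschitz change of variable alters it by a bounded factor. For $\nu=\sum_j\nu_j$, with $\nu_j$ of mass zero on $I_j$, define
\begin{equation}\label{norms}
\|\nu\|_0^2=\beta\sum_j\Sigma(y_\#\nu_j),\qquad
\|\nu\|_1^2=\|\nu\|_0^2-\iint W\,\dd\nu\,\dd\nu=\frac\beta2\Sigma(\nu)+\frac\beta2\sum_j\Sigma(h_\#\nu_j)\ \ge\ c\|\nu\|_0^2 .
\end{equation}

Under $\mathbb G$, smooth statistics of $\xi$ converge to those of a Gaussian field \cite{Joh}. Its Cameron-Martin norm is $\|\cdot\|_0$, on the $\nu$ supported in $S$. In the variable $y$, its mean $\mathfrak m_0$ is $\frac\kappa4(\delta_2+\delta_{-2})$ plus a multiple of the arcsine law on each band. With the Poincar\'e inequality and the uniform boundedness principle, this convergence also gives $\int\|\xi\|^2q\le C$.

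Hence $F_n$ converges in law, jointly with $\tau$, to the same functional $F$ of the limiting field. Its quadratic part is trace class. By eq.~\eqref{norms}, $e^F$ is integrable. Let $L=e^F/\E e^F$. Then $L\,\mathbb G_\infty$ is Gaussian with Cameron-Martin norm $\|\cdot\|_1$. We now check that it is the law of $\xi_\infty+\eta$.

{\it The variance -}
The logarithm in eq.~\eqref{green} is $2\pi$ times the Green function of the upper half-plane $\mathbb C_+$. Therefore
\[
\mathrm{Var}\,\xi_\infty(f)=\sup_\varphi\Big[2\int_Sf'(u)\,\varphi(\omega(u))\,\dd u-\frac{\beta\pi}2\int_{\mathbb C_+}|\nabla\varphi|^2\Big],
\]
over functions $\varphi$ that vanish on $\mathbb R$. Fix $\mathsf n=\varphi\circ\omega$ on $S$, and let $\nu=-\mathsf n'$. The curves $\partial\Delta_j$ cut $\mathbb C_+$ into $k+1$ pieces, which $\Psi$ and the maps $\psi_j+1/\psi_j$ send conformally onto half-planes. The minimal energies in these pieces are $\Sigma(\nu)/\pi$ and $\Sigma(h_\#\nu_j)/\pi$. So the variance equals $\sup_\nu[2\nu(f)-\|\nu\|_1^2]$, as required.

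{\it The mean -}
The mean $\mathfrak m_1$ of $L\,\mathbb G_\infty$ is characterized by two conditions. First, $\mathfrak m_1-\mathfrak m_0$ lies in the Cameron-Martin space. This holds for $\mathfrak m+\eta$, since the masses and the atoms agree and the densities are $O(\mathrm{dist}(\cdot,\partial S)^{-1/2})$. Second, completing the square, on each band and up to constants,
\[
\frac\beta2V_{\mathfrak m_1}+\mathsf b=\beta\int_{S_j}\ln|y-y(u)|\,\mathfrak m_0(\dd u)=\Big(1-\frac\beta2\Big)\ln\sqrt{4-y^2}.
\]
Since $\sigma\propto y'\sqrt{4-y^2}$, for $\mathfrak m_1=\mathfrak m+\eta$ this reduces to
\begin{equation}\label{Vm}
V_{\mathfrak m}=\frac\kappa2\ln\frac{4-h^2}{h'}+\text{const}.
\end{equation}

\subsection{Two potentials}

It remains to prove eqs.~\eqref{Vm} and \eqref{Veta}. Let $\chi:\widehat{\mathbb C}\setminus[-2,2]\to\Delta_j$ be the inverse of $\psi_j+1/\psi_j$. On $S_j$ we have $\chi(h(u)+i0)=\overline{\omega(u)}$.

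A measure $\nu$ on $S$ is read from $E(z)=\exp\nu(\ell_z)$. Its density is $-\pi^{-1}\partial_u\arg E(u+i0)$, and its atoms are the orders of $E$ at the edges. Let $E_j$ be holomorphic, real-symmetric and zero-free on $\mathbb C\setminus[-2,2]$, of order $\zeta^{\nu(S_j)}$ at infinity. Suppose that $E_j$ has the same orders as $E$ at the edges, and that $E(u+i0)/E_j(h(u)+i0)$ is real on $S_j$. Then $\ln E_j$ is the logarithmic potential of $h_\#\nu_j$, up to a constant. Thus $V_\nu=\ln|E(u)E_j(h(u))|+\text{const}$ on $S_j$.

For $\mathfrak m$ with $\kappa=1$, apply this to $\nu=2\mathfrak m$, with $E=1/\omega'$ and $E_j=(\zeta^2-4)\chi'(\zeta)$. Both have order $1/2$ at the edges, and $h'\chi'(h+i0)=\overline{\omega'}$. This gives eq.~\eqref{Vm}.

For $\eta$, eq.~\eqref{eta} gives $E=(z-x)/[(\omega-\omega_1)(\omega-\omega_2)]$. Take $E_j=(\chi-\omega_1)(\chi-\omega_2)$ for $j<k$. For $j=k$, divide this expression by $1-a\zeta+a^2$, which cancels the zero at $\chi=\omega_2$. This gives eq.~\eqref{Veta}.

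\section{Uniform integrability}\label{app:ui}

We show that $\int_{\mathcal D_e}e^{\theta F_n}q\le C$ for some $\theta>1$, for any uniformly bounded analytic $\mathsf b$ in eq.~\eqref{Fn}. This gives the uniform integrability of $L_n$ and the convergence of its normalization. Adding $2\beta\ln(x-\cdot)$ to $\mathsf b$ shows that $M_n$ is bounded in $L^2(\mathcal Q_n)$.

By eq.~\eqref{norms}, choose $\theta>1$ such that $\theta\iint W\dd\nu\dd\nu\le(1-c)\|\nu\|_0^2$. We work in the variables $y$. Let $\gamma_i$ be the semicircle quantiles, and let $\mathcal B$ be the convex subset of $y(\mathcal D_e)$ on which $\sum_i(y_i-\gamma_i)^2\le n\delta^2$.

The empirical measures under $\mathbb G$ satisfy a large deviation principle at speed $n^2$ \cite{BAG}, whose rate at $\sigma+\nu$ is at least $\|\nu\|_0^2/2$. By Varadhan's lemma, the complement of $\mathcal B$ contributes at most $e^{-c(\delta)n^2}$ to the integral.

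Let $\mathcal H$ be the Hamiltonian of $\mathbb G$. Its Hessian is
\[
\mathcal H''(v,v)=\sum_j\Big[\frac{\beta N_j}2\sum_{i}v_i^2+\beta\sum_{i<l}\frac{(v_i-v_l)^2}{(y_i-y_l)^2}\Big],
\]
with inner sums over band $j$. We claim that $\theta F_n''\le(1-c/2)\mathcal H''$ on $\mathcal B$, for small $\delta$ and large $n$.

Otherwise, take counterexamples with $\delta\to0$, $n\to\infty$ and $\mathcal H''(v,v)=n^2$. Viewed as step functions of the quantile, the vectors $v$ converge weakly in $L^2$ along a subsequence. On $\mathcal B$ we have $F_n''(v,v)=\sum_{i,l}\partial_1\partial_2W(y_i,y_l)v_iv_l+o(n^2)$. Hence $n^{-2}F_n''(v,v)\to\iint W\dd\nu\dd\nu$, where $\nu=-(v\,y_\#\sigma)'$.

Expand the limit $v$ on band $j$ in the Chebyshev polynomials orthonormal for the semicircle law, with coefficients $v_{j,\ell}$. Their Poisson kernel with parameter $r<1$ is at most $(1-r^2)/[r^2(y-y')^2]$. Use this to bound $\mathcal H''$ from below, pass to the weak limit, and let $r\to1$. We get
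\[
1\ \ge\ \frac\beta2\sum_j\sigma(S_j)^2\sum_{\ell\ge0}(\ell+1)\,v_{j,\ell}^2=\|\nu\|_0^2 .
\]
This contradicts the choice of $\theta$, and proves the claim.

The law proportional to $e^{\theta F_n}\mathbb G$ on $\mathcal B$ is thus log-concave with curvature at least $cn$. Apply its logarithmic Sobolev inequality to $\mathbb G_{\mathcal B}=\mathbb G(\cdot\,|\mathcal B)$:
\[
\ln\int e^{\theta F_n}\dd\mathbb G_{\mathcal B}-\theta\int F_n\,\dd\mathbb G_{\mathcal B}\le\frac Cn\int|\nabla F_n|^2\,\dd\mathbb G_{\mathcal B}.
\]
Both $|F_n|$ and $|\partial_iF_n|^2$ are at most $C(1+\|\xi\|^2)$, whose mean is bounded. This completes the proof.

\section{The weights after pinning, and the prefactor}\label{app:defl}

\subsection{A mixture of Gaussian laws}

Here $G=G(x)$ and $\Gb=\Gb(x)$. Define
\[
\Phi(w)=x\,\mathrm{Re}\,w-\ln|w|+\langle\ln|1-wd|\rangle .
\]
On $(0,\Gb]$ we have $\Phi'=x-K$. So $\Phi$ decreases up to $G$, where $\Phi''\ge c$, and then increases. Differentiating in $x$ gives
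\begin{equation}\label{Phi}
\int\ln(x-u)\,\sigma(\dd u)=\Phi(G)-1,\qquad\mathcal I_n(x)=\frac\beta2\big[\Phi(\Gb)-\Phi(G)\big].
\end{equation}

In eq.~\eqref{KR}, write the power of $T$ as a Gamma integral of $e^{-\beta nuT/2}$ over $u>0$. For each $u$, choose $w_1,w_2$ with $w_1w_2=u$, either in $(0,\Gb]$ or nonreal and conjugate. Let $\mathbb P_w$ be the centered Gaussian law of $\bv$ with variances $s_\mu=[(1-w_1d_\mu)(1-w_2d_\mu)]^{-1}$, and let $g_w$ be the density of $X$ under $\mathbb P_w$. Then
\begin{equation}\label{mix}
\pi_x=C_n\int_0^\infty\frac{\dd u}{u^{1+\beta/2}}\,e^{-\frac{\beta n}2[\Phi(w_1)+\Phi(w_2)]}\,g_w(x)\;\mathbb P_w(\,\cdot\,|X=x),\qquad
C_n\sim\frac{\Gamma(\beta/2)}{2\pi}\Big(\frac{\beta n}2\Big)^{1-\frac\beta2}e^{\beta n},
\end{equation}
by Stirling's formula. Integrating over two coordinates whose weights have the same sign and modulus at least $c$ shows that $g_w\le Cn(1+u)$.

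For $u\le\Gb^2$, we take $w_2=\Gb$. For $u>\Gb^2$ we use conjugate pairs, chosen as follows. Let $\mathcal O$ be the component containing $\Gb$ of the open set $\{\Phi>\frac14\Phi(G)+\frac34\Phi(\Gb)\}$, with $\Phi(0)=+\infty$.

Suppose that $0\in\mathcal O$. A path in $\mathcal O$ from $0$ to $\Gb$, together with its conjugate, would separate $G$ from infinity and from all the points $1/d_\mu$. This contradicts the minimum principle at $G$. So $\Phi$ is subharmonic near $\overline{\mathcal O}$, and the maximum principle shows that $\mathcal O$ is unbounded. Every circle of radius $\sqrt u>\Gb$ therefore contains a nonreal $w$ with $2\Phi(w)\ge\Phi(G)+\Phi(\Gb)+c$.

For large $u$ we can also achieve $\Phi(w)\ge c\ln u$. If $x\ne0$, take $w=\mathrm{sgn}(x)\sqrt u\,e^{i\pi/4}$. If $x=0$, then $0\in\Delta$, and we take $w=i\sqrt u$.

It follows that, for every $\delta>0$, the part of eq.~\eqref{mix} outside $\{w_2=\Gb,\ |w_1-G|\le\delta\}$ is exponentially small compared with $C_ne^{-\beta n[\Phi(G)+\Phi(\Gb)]/2}$.

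\subsection{Proof of eq.~\eqref{ratio}}

For $w_2=\Gb$, the mean of $X$ under $\mathb{P}_w$ is
\begin{equation}\label{meanX}
\langle ds\rangle=x+\frac{w_1\,(K(w_1)-x)}{w_1-\Gb}.
\end{equation}
We first check that $g_w(x)\ge e^{-o(n)}$ when $|w_1-G|\le n^{-2}$. Along a subsequence, $\max_\mu s_\mu$ is bounded or tends to infinity. In the first case the local central limit theorem applies.

In the second case, the largest weight contributes a term $a_0\chi^2_\beta/\beta$ to $X$, with $na_0\to\infty$. Its density is at least $e^{-o(n)}$ on any interval $(0,C]$. The rest of $X$ has mean $x-a_0+O(n^{-2})$, and its variance is bounded because $\langle|d|s\rangle\le C$. By Cantelli's inequality it is smaller than $x$ with probability at least $cn^{-2}$. It is smaller than $-C$ only with exponentially small probability. This proves the lower bound. The normalized mixture in eq.~\eqref{mix} thus concentrates at $w_1=G$.

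Let $\varphi(d)$ be $d$ or $d/(\omega-d)$, with $\omega$ nonreal. The coefficients $d_\mu s_\mu[\varphi(d_\mu)-\varphi(\omega_2)]$ are bounded, since the bracket vanishes at the pole of $s_\mu$. This is what makes the argument valid on both sides of the phase transition. The variable
\[
\big\langle d\,[\varphi(d)-\varphi(\omega_2)]\,(|v|^2-s)\big\rangle
\]
therefore concentrates at $0$ under $\mathbb P_w$, at exponential speed $n$. Chernoff's bound also applies at fixed $X=x$, because each small tilt is again a Gaussian product law under which $X$ has density at most $Cn$.

The remaining term $\varphi(\omega_2)\langle d(|v|^2-s)\rangle$ is $O(\delta)$, by the constraint and eq.~\eqref{meanX}. So under the normalized $\pi_x$ we may replace $|v|^2$ by $\omega_1\omega_2/[(\omega_1-d)(\omega_2-d)]$ in Cramer's formula
\[
\frac{\det(\omega-D')}{\det(\omega-D)}=\frac1T\Big\langle\frac{d^2|v|^2}{\omega-d}\Big\rangle .
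\]
Since $\Psi(\omega_1)=\Psi(\omega_2)$, we have $\langle b(\omega_1)b(\omega_2)\rangle=1$, so that $T-\omega_1\omega_2\to0$. What remains is the second divided difference of $\Psi$ at $\omega,\omega_1,\omega_2$, which converges to $R(\omega)$. Montel's theorem makes the convergence uniform away from the weights.

\subsection{Proof of eq.~\eqref{sharp}}

Under the hypothesis of part (ii), the variances $s_\mu$ are bounded for $w_1$ near $G$. The local central limit theorem for $g_w$ then holds uniformly. Put $\phi_i=\phi(\omega_i)$. At $w_1=G$, the variance of $X$ is $2\upsilon/(\beta n)$, and
\[
\upsilon=\langle d^2s^2\rangle=\frac{\phi_1+\phi_2-2}{(\Gb-G)^2},\qquad
\Phi''(G)=\frac{1-\phi_1}{G^2}=\frac1{|G'|},\qquad
\frac{\phi_2-1}{\Gb^2}=\frac1{\Gb'} .
\]
By eq.~\eqref{meanX}, the mean of $X$ has derivative $(1-\phi_1)/[G(\Gb-G)]$ in $w_1$. The Gaussian integral over $u=\Gb w_1$ in eq.~\eqref{mix} gives
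\[
\int\pi_x(\dd\bv)\sim C_n\,(G\Gb)^{-1-\beta/2}\,(\Gb-G)\sqrt{|G'|\,\Gb'}\;e^{-\frac{\beta n}2[\Phi(G)+\Phi(\Gb)]}.
\]
By eqs.~\eqref{clt} and \eqref{eta}, and since $R(\omega_1)\sim1/[\omega'(x)(\omega_1-\omega_2)]$, the lognormal limit of $M_n$ gives
\[
\E M_n\sim\omega'(x)^{\beta-\beta\kappa/2}\,R(\omega_1)^\beta\sim\Big(\frac{|G'|}{G^2}\Big)^{\frac\beta2-1}\Big(\frac{G\Gb}{\Gb-G}\Big)^\beta .
\]
Multiplying these two expressions by $e^{\beta n[\Phi(G)-1]}$, and using eq.~\eqref{Phi}, yields eq.~\eqref{sharp}.

\end{document}
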